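# Collapse and restrict: a short proof of the characterization of stochastic choice with categorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sudano (2024) proved that a positive stochastic choice on a finite set splits non-trivially into a choice among classes and choices within classes exactly when it has a non-trivial category. This note gives a shorter, self-contained proof. The category is collapsed onto one of its own items, and every component of the model is taken to be a restriction of the observed choice. The representation then reduces to two one-line identities. This removes the recursive construction of a partition, the check that the choice among classes is well defined, and the class-by-class substitution of the original proof.

## Introduction

Many decisions are made in two rounds: one settles on a kind of object, and afterwards on an object of that kind. Sudano (2024) models a random version of this behavior as *stochastic choice with categorization* (SCC). Her main theorem says that a positive stochastic choice on a finite set has a non-degenerate representation of this form if and only if it has a non-trivial *category*. A set is a category when outside items do not alter the odds between its members (c-Independence), and the probability of an outside item does not depend on which members represent the set (c-Neutrality). The purpose of this note is to prove that theorem with less work.

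A small case contains the whole argument. A customer takes black tea over coffee with probability $3/5$, and green tea over black tea with probability $1/3$. Suppose that the teas form a category, and offer her all three drinks. By c-Neutrality, coffee keeps probability $2/5$, which leaves $3/5$ for tea. By c-Independence, green tea receives one third of that. Black tea thus serves as a stand-in for its category, and the choice between "tea" and "coffee" is already in the data.

The general proof does the same. It keeps one item of the category, together with all outside items, and uses the observed choice on this smaller set as the choice among classes.

**Relationship with the literature.** The ingredients have precedents. Cantone, Giarlotta and Watson (2021) study two-step decompositions of deterministic choices, under the name of *resolutions*. Shrinking a single set to a point is an established device in that literature (Cantone, Doignon, Giarlotta and Watson, 2021). The product formula obtained here has the form of composition-consistency in probabilistic social choice (Brandl, Brandt and Seedig, 2016). The contribution of this note is to arrange these ideas so that the choice among classes never has to be constructed.

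Apart from Sudano's paper, the closest work is Carpentiere and Doignon (2025), who independently obtain a characterization for random choices of subsets. I know that article only through its abstract and Sudano's account of it. The comparison of proofs below is therefore with Sudano's, and I cannot rule out that their argument, specialized to choices of single items, is close to the one given here.

Section 1 recalls the model and Section 2 states the characterization. Section 3 treats arbitrary partitions. Section 4 compares the argument with earlier work. The proofs are in the Appendix and rely on no outside result.

## 1 Stochastic choice with categorization

The definitions are those of Sudano (2024). Throughout, $X$ is a finite set with $n\geqslant 3$ items, and a *menu* is a nonempty set of items.

**Definition 1.** A **stochastic choice** $p$ on a finite set $Y$ assigns to each menu $A\subseteq Y$ a probability distribution $p(\cdot,A)$ on $Y$ that vanishes outside $A$. It is **positive** if $p(a,A)>0$ whenever $a\in A$.

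The *restriction* of $p$ to a nonempty set $Z\subseteq Y$ keeps only the items and menus in $Z$. It is a stochastic choice on $Z$, and it is positive if $p$ is.

**Definition 2.** Let $\pi\colon X\to I$ be a surjection, with *classes* $X_i=\pi^{-1}(i)$. A positive stochastic choice $p$ on $X$ is an **SCC** with respect to $\{X_i\}_{i\in I}$ if there are positive stochastic choices $\omega$ on $I$ and $\sigma_i$ on each $X_i$ such that

$$
p(a,A)=\omega(i,\pi(A))\;\sigma_i(a,A\cap X_i) \tag{1}
$$

for every menu $A$, every $i\in\pi(A)$ and every $a\in A\cap X_i$. It is a **non-degenerate** SCC if this holds for some partition with $1<|I|<n$.

## 2 A characterization

Let $p$ be a positive stochastic choice on $X$.

**Definition 3.** A menu $C$ is a **category** if the following hold for every nonempty $S\subseteq C$ and every $E\subseteq X\setminus C$.

*c-Independence:*
$$
\frac{p(a,S)}{p(b,S)}=\frac{p(a,S\cup E)}{p(b,S\cup E)}\qquad\text{for all } a,b\in S.
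$$

*c-Neutrality:*
$$
p(x,S\cup E)=p(x,C\cup E)\qquad\text{for all } x\in E.
$$

The category is **non-trivial** if $1<|C|<n$.

With denominators cleared, c-Independence reads

$$
p(a,S\cup E)\,p(b,S)=p(a,S)\,p(b,S\cup E). \tag{2}
$$

**Theorem 1** (Sudano, 2024, Theorem 1). *Let $p$ be a positive stochastic choice on the finite set $X$. Then $p$ is a non-degenerate SCC if and only if it has a non-trivial category.*

The proof is in Appendix A.1. It takes the index set $I$ inside $X$, so that $\pi(A)$ is itself a menu and $p$ can play the role of $\omega$.

## 3 A representation

Theorem 1 needs only one class with several items. Sudano's construction also accommodates several disjoint categories at once, and this additional information is easily recovered.

**Corollary 1.** *Let $p$ be a positive stochastic choice on the finite set $X$. Let $\{X_i\}_{i\in I}$ be a partition of $X$ in which each class is labelled by one of its own items, so that $i\in X_i$. The following are equivalent:*

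*(i) $p$ is an SCC with respect to $\{X_i\}_{i\in I}$;*

*(ii) every class is a category;*

*(iii) $p(a,A)=p(i,\pi(A))\,p(a,A\cap X_i)$ for all menus $A$, all $i\in\pi(A)$ and all $a\in A\cap X_i$.*

See Appendix A.2 for the proof.

**Remark 1.** The proofs never divide by a probability. Theorem 1 and Corollary 1 therefore also hold with zero probabilities allowed, provided that "positive" is deleted from Definition 2 and c-Independence is read as (2).

## 4 Related literature

### 4.1 On the original proof

That an SCC has a category follows by inspecting (1), and here that direction is essentially Sudano's. The simplification concerns the converse, where her proof has four steps.

| Step in Sudano (2024) | In this note |
|---|---|
| Extract disjoint non-trivial categories until none is left. | Only the given category is used. |
| Factor the probabilities within each class by c-Independence. | This is done once, by summing (2). |
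| Define $\omega(i,J)$ as the total probability of class $i$ in a menu $A$ with $\pi(A)=J$. | $\omega$ is a restriction of $p$. |
| Show that $\omega$ does not depend on $A$, by turning one such menu into another class by class. | There is no ambiguity to remove. |

Two elementary facts are common to both proofs. One is the passage from constant odds to a product formula, familiar from Luce (1959). The other is that the probabilities outside a set determine the total probability inside it. Sudano applies the second at every substitution, whereas the proof of Theorem 1 below applies it once. An iteration over classes appears only in Corollary 1, on which the theorem does not depend.

### 4.2 On resolutions and composition-consistency

To characterize shrinkable sets in convex geometries, Cantone, Doignon, Giarlotta and Watson (2021, Theorem 3.8) build a resolution with a single non-singleton class. They define a structure on a new index set and then verify its axioms. Their Remark 3.4 observes that, in a resolution, a set with one point from each class carries a copy of the structure on the indices. The proof below uses the stochastic counterpart of that observation as the *definition* of $\omega$, so no such verification is needed. In the probabilistic setting, Carpentiere and Doignon (2025) characterize decomposable choices by shrinkable sets, and show that single-point resolutions generate all resolutions.

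In voting theory, c-Neutrality corresponds to independence of clones (Tideman, 1987). Identities (3) and (4) below correspond to composition-consistency (Laffond, Lainé and Laslier, 1996), in the version for lotteries of Brandl, Brandt and Seedig (2016), where one clone also stands for its whole set. There the formula is an axiom on voting rules. Here it is derived from Definition 3.

## Conclusions

For a positive stochastic choice on a finite set, any item of a category can stand for the whole category. With classes labelled in this way, both stages of the decision are restrictions of the observed choice. Sudano's representation then follows from her two axioms and the fact that probabilities add up to one.

## APPENDIX

## A Proofs

### A.1 A characterization of SCC

**Theorem 1.** *Let $p$ be a positive stochastic choice on the finite set $X$. Then $p$ is a non-degenerate SCC if and only if it has a non-trivial category.*

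*Proof.* [$\Rightarrow$]. Fix a class $X_i$, a nonempty $S\subseteq X_i$ and $E\subseteq X\setminus X_i$, and put $J=\{i\}\cup\pi(E)$. By (1),

$$
p(x,S\cup E)=
\begin{cases}
\omega(i,J)\,\sigma_i(x,S) & \text{if } x\in S,\\
\omega(j,J)\,\sigma_j(x,E\cap X_j) & \text{if } x\in E\cap X_j.
\end{cases}
$$

The first line is proportional to $\sigma_i(\cdot,S)$ for every $E$, including $E=\varnothing$, which gives c-Independence. The second does not involve $S$, which gives c-Neutrality. So every class is a category. Since $1<|I|<n$, some class is non-trivial.

[$\Leftarrow$]. Let $C$ be a category and pick $c\in C$. Put $I=\{c\}\cup(X\setminus C)$, and let $\pi\colon X\to I$ send $C$ to $c$ and fix every other item. Take $\omega$ and $\sigma_i$ to be the restrictions of $p$ to $I$ and to $X_i$.

If a menu $A$ misses $C$, then (1) reads $p(a,A)=p(a,A)\cdot 1$. Otherwise put $S=A\cap C$ and $E=A\setminus C$, so that $\pi(A)=\{c\}\cup E$. For $x\in E$, c-Neutrality gives

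$$
p(x,S\cup E)=p(x,C\cup E)=p(x,\{c\}\cup E). \tag{3}
$$

The probability left for $S$ in the first menu is therefore the probability left for $c$ in the last. For $a\in S$, summing (2) over $b\in S$ now gives

$$
p(a,S\cup E)=p(a,S)\sum_{b\in S}p(b,S\cup E)=p(a,S)\;p(c,\{c\}\cup E). \tag{4}
$$

Equation (3) is (1) for the singleton classes outside $C$, and (4) is (1) for the class $C$. If $C$ is non-trivial, then $|I|=n-|C|+1$ lies strictly between $1$ and $n$. ∎

### A.2 Arbitrary partitions

*Proof of Corollary 1.* Statement (iii) is (1) with restrictions of $p$ as components, so it implies (i). The first half of A.1 shows that (i) implies (ii).

Assume (ii), and note that (3) and (4) were derived for any category $C$ and any $c\in C$. Fix $a\in A\cap X_i$. For each $j\in\pi(A)\setminus\{i\}$ in turn, replace the part of the menu lying in $X_j$ by the single item $j$. By (3), the probability of $a$ does not change. The resulting menu is $(A\cap X_i)\cup(\pi(A)\setminus\{i\})$. Applying (4) to it, with $C=X_i$ and $c=i$, gives (iii). ∎
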